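# The exact consistency class of the kriging predictor in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazquez and Bect (2009) asked for a description of the set $\mathcal G$ of functions for which the kriging predictor is pointwise consistent along every design. We determine this set, on a compact interval, for all Matérn, exponential and Gaussian covariances. For Matérn smoothness $\nu>1/2$ it is a Hölder, Lipschitz or log-Lipschitz space, according to the position of $\nu$ relative to the nearest integer. The proof rests on an averaged maximum principle for fractional Laplacians of arbitrary order. For the Gaussian covariance, $\mathcal G$ is an explicit space of analytic functions that does not depend on the length scale. In every case, almost every sample path is predicted consistently along all designs at once.

## 1 Introduction

In a computer experiment, the output $f$ of a costly simulator is replaced by an interpolant of a few evaluations, very often the kriging predictor (Sacks et al., 1989). Sequential strategies choose each evaluation point from the previous results, and the points they produce may cluster at any rate. One would therefore like to know for which $f$ the predictor converges, whatever the design.

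Yakowitz and Szidarovszky (1985) claimed that continuity of $f$ is enough, under a mild spectral condition. Vazquez and Bect (2009) found a gap in the proof and posed the problem of describing the set $\mathcal G$ of admissible functions. They showed that $\mathcal G$ contains the reproducing kernel Hilbert space (RKHS). They also stated that it contains almost every Gaussian sample path, but their martingale argument gives a null set that depends on the design.

Later convergence results outside the RKHS require control of the mesh ratio (Narcowich et al., 2006; Hangelbroek et al., 2010; Wynne et al., 2021; Ehring et al., 2025). For arbitrary points, the closest results concern polynomial splines: Shadrin (2001) proved de Boor's conjecture on the $L^2$ spline projector, and Volkov (2005) obtained convergence of a further derivative of the interpolating spline. These results rely on banded matrices and correspond to half-integer $\nu$. For the Gaussian covariance, Yarotsky (2013) proved convergence when $f$ is analytic in a sufficiently large complex domain. To our knowledge, $\mathcal G$ itself has not been identified for these covariances.

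We identify it in dimension one, for the three families considered by Vazquez and Bect. Nothing is claimed for higher dimensions or unbounded designs. Section 2 states the problem. Sections 3 and 4 give the results, and Sections 5–7 contain the main proofs.

## 2 The consistency problem

Let $\mathbb X$ be a compact interval and $k(x-y)$ a continuous covariance with spectral density $S>0$. Its RKHS $\mathcal H$ has squared norm $\frac1{2\pi}\int|\hat f|^2/S$. For a finite set $X\subset\mathbb X$, the kriging predictor $P_Xf$ is the linear combination of the functions $k(\cdot-y)$, $y\in X$, that agrees with $f$ on $X$. It is also the interpolant of least norm in $\mathcal H$. We write $\sigma^2(x;X)$ for the kriging variance, and $X_n=\{x_1,\dots,x_n\}$.

**Problem** (Vazquez and Bect, 2009, Problem 2). Describe the set $\mathcal G$ of all $f:\mathbb X\to\mathbb R$ such that, for every sequence $(x_n)$ in $\mathbb X$ and every $x\in\mathbb X$,
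$$\sigma^2(x;X_n)\to0\quad\Longrightarrow\quad P_{X_n}f(x)\to f(x).$$

It suffices to consider sequences of distinct points, all different from $x$. When $1/S$ has polynomial growth, $\sigma^2(x;X_n)\to0$ exactly when $x$ is adherent to the design. This is the No-Empty-Ball (NEB) property (Vazquez and Bect, 2009, Proposition 1).

Our necessary conditions will come from the following observation.

**Lemma 1.** *Let $x\in\mathbb X$, let $E$ be finite, and let $\Phi$ be a real function on the finite subsets of $\mathbb X\setminus E$. Suppose that $\Phi(X_n)$ is bounded for every sequence in $\mathbb X\setminus E$ accumulating at $x$. Then $\Phi$ is bounded on the supersets of some finite set $X_0\subset\mathbb X\setminus E$.*

*Proof.* Otherwise, build a sequence by adding at stage $n$ a new point within $1/n$ of $x$, and then a finite set that makes $|\Phi|>n$. ∎

We denote by $[Y]f$ the divided difference of $f$ on $Y$, and use the extension theorem of Merrien (1966). Let $\omega$ be a modulus of continuity, and suppose that $|[Y]f|\le C\,\omega(\operatorname{diam}Y)/\operatorname{diam}Y$ for all $(q+1)$-point subsets $Y$ of a bounded set. Then $f$ extends from that set to a $C^{q-1}$ function whose derivative of order $q-1$ has modulus of continuity $O(\omega)$.

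## 3 Consistency for covariances of finite smoothness

**Assumption 1.** The density $S$ is continuous and positive, and $S(u)=c|u|^{-2\nu-1}(1+O(|u|^{-1}))$ at infinity, with $c>0$ and $\nu>1/2$.

This covers the Matérn covariances with $\nu>1/2$. It also covers the exponential covariances $e^{-|x/r|^\beta}$ with $1<\beta<2$, for which $\nu=\beta/2$. Write
$$s=\nu+\tfrac12=q+\theta,\qquad q\in\{1,2,\dots\},\quad 0<\theta\le1,$$
so that $\mathcal H=H^s(\mathbb R)$. Set
$$\omega(t)=\begin{cases}t^{2\theta}&\text{if }q-\frac12<\nu<q,\\ t\max\{\log(1/t),2\}&\text{if }\nu=q,\\ t&\text{if }q<\nu\le q+\frac12.\end{cases}$$
Let $\Lambda$ be the space of $C^{q-1}$ functions for which
$$\|f\|_\Lambda=\sup|f|+\sup_{x\ne y}\frac{|f^{(q-1)}(x)-f^{(q-1)}(y)|}{\omega(|x-y|)}<\infty .$$

**Theorem 1.**

*i) Under Assumption 1, $\mathcal G=\Lambda(\mathbb X)$.*

*ii) For Matérn covariances with $\nu\le1/2$ and exponential covariances with $\beta\le1$, $\mathcal G=C(\mathbb X)$.*

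Thus $\mathcal G$ is the Hölder space $C^{2\nu-1}$ for $1/2<\nu<1$, the log-Lipschitz space for $\nu=1$, and the Lipschitz space for all $1<\nu\le3/2$. The pattern then repeats with one more derivative. The inclusion $\Lambda\subset\mathcal G$ comes from the following estimate, proved in Section 5.

**Proposition 1.** *Under Assumption 1, there is a constant $C$ such that $\|P_Xf\|_{\Lambda(\mathbb X)}\le C\|f\|_{\Lambda(\mathbb X)}$ for all $f\in\Lambda(\mathbb X)$ and all finite $X\subset\mathbb X$.*

Indeed, the errors $f-P_Xf$ are then equicontinuous and vanish on $X$, so the NEB property gives $f\in\mathcal G$. The reverse inclusion is proved in Section 6.

*Proof of Theorem 1.ii.* Here the ordinary maximum principle applies, because $1/S$ is a Bernstein function of $u^2$. This is clear in the Matérn case. An exponential covariance with $\beta\le1$ is a mixture of the functions $e^{-r|x|}$, so $S$ is a Stieltjes function of $u^2$, and its reciprocal is a Bernstein function (Schilling et al., 2012, Theorem 7.3).

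It follows that $\|\cdot\|_{\mathcal H}^2$ is a Dirichlet form, which truncation does not increase. Hence $|P_Xf|\le\max_X|f|$. Theorem 2 of Vazquez and Bect (2009) and the NEB property give $C(\mathbb X)\subset\mathcal G$.

Conversely, suppose that $y_n\to a$ and $f(y_n)\to l\ne f(a)$, with $l$ possibly infinite. For fixed $X\not\ni a$, the weight of $y_n$ in $P_{X\cup\{y_n\}}f(a)$ tends to $1$ and the other weights tend to $0$. A sufficiently sparse subsequence of $(y_n)$ is therefore a design along which the predictor at $a$ tends to $l$. ∎

The next result gives the exact condition for robustness to a wrong covariance, which was the concern of Yakowitz and Szidarovszky. It also extends the convergence theorem of Vazquez and Bect (2010) from $\mathcal H$ to $\mathcal G$.

**Corollary 1.** *Let Assumption 1 hold.*

*i) Let $\xi_0$ be a centered second-order process on $\mathbb X$, with RKHS $\mathcal H_0$. Then $P_{X_n}\xi_0(x)\to\xi_0(x)$ in mean square, for all designs and all adherent $x$, if and only if $\mathcal H_0\subset\Lambda(\mathbb X)$.*

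*ii) For every $f\in\mathcal G$, the expected improvement algorithm with covariance $k$ produces a dense sequence.*

*Proof.* i) The root mean square error is the supremum of $|f(x)-P_{X_n}f(x)|$ over the unit ball of $\mathcal H_0$. Necessity follows from Theorem 1. Sufficiency follows from Proposition 1 and the closed graph theorem.

ii) By compactness, $\operatorname{dist}(x_{n+1},X_n)\to0$. The predictors are equicontinuous, so the expected improvement at its maximizer $x_{n+1}$ tends to $0$. At a non-adherent point it would stay bounded away from $0$, since the predictors are bounded and the NEB property holds. ∎

## 4 The Gaussian covariance, and consistency for sample paths

**Theorem 2.** *Let $k(x)=e^{-\alpha x^2}$ with $\alpha>0$, and let $\mathbb X=[a,b]$. Then $f\in\mathcal G$ if and only if $f$ is real analytic on $[a,b]$ and*
$$\frac{(b-a)^n}{n!}\left(|f^{(n)}(a)|+|f^{(n)}(b)|\right)\to0. \tag{1}$$

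The proof is in Section 7. Together, the two theorems establish the almost sure statement of Vazquez and Bect with a single null set. The design may therefore depend on the whole path.

**Corollary 2.** *For each covariance in Theorems 1 and 2, the centered Gaussian process $\xi$ has a version whose paths belong to $\mathcal G$ almost surely.*

*Proof.* The paths are entire for the Gaussian covariance, continuous in Theorem 1.ii, and of class $C^q$ when $\nu>q$. In the remaining cases, the increments of $\xi^{(q-1)}$ have variance $O(t^{1+2\theta})$ if $\nu<q$, and $O(t^2\log(1/t))$ if $\nu=q$. The sample modulus of continuity is at most a random multiple of the square root of this bound times $\sqrt{\log(1/t)}$ (Dudley, 1973). This is $O(\omega(t))$ in both cases. ∎

For integer $\nu$, this argument uses the full logarithmic factor in $\omega$.

## 5 Proof of Proposition 1

We rescale so that $\mathbb X=[-1,1]$ and the constant in Assumption 1 is $1$. Constants $C,c>0$ depend only on $k$, unless a subscript says otherwise. Put $\Psi(t)=t^{q-1}\omega(t)$. The functions $\omega(t)/t$ and $\Psi(t)/t^\nu$ are nonincreasing, and $\Psi(2t)\ge(1+c)\Psi(t)$. We also have
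$$H^s(\mathbb R)\subset\Lambda(\mathbb R)\subset H^{s-1}_{\rm loc}(\mathbb R). \tag{2}$$
The first inclusion is Cauchy–Schwarz on the Fourier side. When $\theta\le1/2$, the same computation shows that the increments of $f^{(q-1)}$ are $o(\omega)$ for $f\in H^s$. The second inclusion is clear if $\theta=1$, and otherwise follows from $\int_0^1\omega(t)^2t^{-1-2\theta}dt<\infty$.

### 5.1 Reduction to fractional splines

Let $L$ be the Fourier multiplier $|u|^{2s}$. Write $\mathcal E(v,w)=\langle Lv,w\rangle$ and $|v|_s^2=\mathcal E(v,v)$. Off the diagonal, the kernel of $L$ is $\pm J_y(x)$, where
$$J_y(x)=\pi^{-1}\Gamma(2s+1)\,|\sin\pi s|\,|x-y|^{-1-2s}.$$
For $\psi\in C_c^\infty$, the mean value theorem applied to $|u|^{2s}$ gives
$$\|L(\psi v)-\psi Lv\|_{H^{-s}}\le C\|v\|_{H^{s-1}}\int(1+|u|)^{3s}|\hat\psi(u)|\,du. \tag{3}$$

**Proposition 2.** *Let $X\subset[-1,1]$ be finite, and let $f\in\Lambda(\mathbb R)$ be supported in $(-2,2)$. There is $F\in H^s$ such that $F=f$ on $X$, $\|F\|_\Lambda\le C\|f\|_\Lambda$, and $LF$ agrees on $(-3,3)$ with a measure $\mu$ carried by $X$.*

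To deduce Proposition 1, extend $f$ to $\mathbb R$ with support in $(-2,2)$. Let $\psi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and let $\psi_1\in C_c^\infty$ equal $1$ on $[-3,3]$. Apply (3) to $\psi_1F$, and use the kernel of $L$ for $(1-\psi_1)F$. With (2), this gives $\|L(\psi F)-\mu\|_{H^{-s}}\le C\|f\|_\Lambda$.

Since $|1/S-|u|^{2s}|\le C(1+|u|)^{2s-1}$, the function $R=\psi F-k*\mu$ satisfies $\|R\|_{H^s}\le C\|f\|_\Lambda$. Now
$$P_Xf=\psi F-R+P_XR,$$
and $P_X$ is an orthogonal projection in $\mathcal H$. Proposition 1 follows from (2).

*Proof of Proposition 2 for integer $s$.* This case is essentially Volkov's. By mollification we may take $f$ smooth. Let $F$ be the complete interpolating spline of degree $2s-1$ on $[-3,3]$, extended by zero. Then $F^{(s)}=\sum b_jN_j$ is the $L^2$ projection of $f^{(s)}$ onto the span of the B-splines $N_j$ of order $s$ with knots $X$.

By Passenbrunner and Shadrin (2014, Theorem 1.2), the entries of the inverse Gram matrix are at most $C\gamma^{|i-j|}/|\operatorname{supp}N_j|$ in absolute value, where $C$ and $\gamma<1$ depend only on $s$. Integration by parts gives $|\int f^{(s)}N_i|\le2\|f^{(q)}\|_\infty$. Hence $|b_j|\,|\operatorname{supp}N_j|\le C\|f\|_\Lambda$, and $F^{(q)}$ varies by at most $C\|f\|_\Lambda$ between consecutive knots. Any $q+1$ consecutive zeros of $F-f$, counted with multiplicity, enclose a zero of $(F-f)^{(q)}$. So $\|F^{(q)}\|_\infty\le C\|f\|_\Lambda$. ∎

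From now on, $s$ is not an integer.

### 5.2 An inequality on one interval

For $I=(a,b)$ and $y\notin\bar I$, put
$$h(x)=\frac{|x-a||x-b|}{|I|},\qquad \Pi_y(x)=\frac{|\sin\pi s|}{\pi}\,\frac{h(x)^s}{h(y)^s\,|x-y|}\,1_I(x).$$
Up to sign, this is the nonlocal Poisson kernel of $L$ (Abatangelo et al., 2018). Since $s>1$, the form $\mathcal E$ is not a Dirichlet form. The next lemma is our substitute. It will be used through weighted test functions, in the spirit of Mayboroda and Maz'ya (2014).

**Lemma 2.** *We have $L\Pi_y=J_y$ on $I$. Moreover, if $y,y'\notin\bar I$ and $g\in H^s$ has compact support in $I$, then*
$$2\,\mathcal E(g\Pi_y,g\Pi_{y'})\ge\int_Ig^2\,(\Pi_yJ_{y'}+\Pi_{y'}J_y).$$

*Proof.* We may take $I=(-1,1)$ and, by continuity, $g$ smooth and $y\ne y'$. Let $\varphi=(1-x^2)_+^s$, and let $p_n$ be the orthonormal polynomials of $L^2(\varphi\,dx)$, with positive leading coefficients. The operator $Tp=L(\varphi p)|_I$ satisfies
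$$Tp_n=\lambda_np_n,\qquad\lambda_n=\Gamma(2s+n+1)/n!$$
(Dyda et al., 2017, Theorem 3).

Let $\gamma$ be a Möbius map preserving $I$, and put $Uv=|\gamma'|^{1/2-s}v\circ\gamma$ for $v$ supported in $\bar I$. Then $LUv=|\gamma'|^{1/2+s}(Lv)\circ\gamma$ on $I$ (see, e.g., Dipierro and Grunau, 2017). Taking $v=\varphi$ and $\gamma(x)=(yx-1)/(y-x)$ with $y>1$, we get
$$Tw=\lambda_0(y^2-1)^sw^{2s+1},\qquad w=\frac1{y-x}.$$
This is the first assertion.

The map $U$ preserves $\mathcal E$ and sends $\Pi_y$ to a positive multiple of $\Pi_{\gamma^{-1}y}$, where $\Pi_\infty$ stands for $\varphi$. So we may assume that $y'=\infty$ and $y>1$. With $p=gw$, the inequality becomes $(\mathcal Ap,p)\ge0$ in $L^2(\varphi\,dx)$, where
$$\mathcal A=T(y-x)+(y-x)T-\lambda_0(y-x)-\lambda_0(y^2-1)^sw^{2s-1}$$
and functions act by multiplication. Direct substitution gives $\mathcal Aw=0$.

In the basis $(p_n)$, multiplication by $x$ has nonnegative entries, which are positive next to the diagonal. The functions $w$ and $w^{2s-1}$ have positive Taylor coefficients, and $\lambda_n+\lambda_m>\lambda_0$. Therefore $\mathcal A_{nm}\le0$ for $n\ne m$, and $w$ has positive coordinates $w_n$. For a polynomial $p=\sum c_np_n$, the relation $\mathcal Aw=0$ gives
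$$(\mathcal Ap,p)=\frac12\sum_{n\ne m}(-\mathcal A_{nm})\,w_nw_m\Big(\frac{c_n}{w_n}-\frac{c_m}{w_m}\Big)^2\ge0.$$
Polynomials are dense in $C^\infty[-1,1]$, which ends the proof. ∎

We next build a barrier. Write $t=\operatorname{dist}(x,I^c)$ and $d=\operatorname{dist}(y,I)$, so that $h(y)=d(1+d/|I|)$. Define $\Theta(y)=\Psi(\min\{h(y),2d\})\ge\Psi(d)$ and, on $I$,
$$\phi=\int_{I^c}\Pi_y\,\Theta(y)\,dy,\qquad V=\int_{I^c}J_y\,\Theta(y)\,dy.$$

**Lemma 3.** *If $|I|$ is smaller than a constant $\ell_0$, then*
$$c\Psi(t)\le\phi\le\Psi(t),\qquad V\asymp\Psi(t)t^{-2s},\qquad|\phi^{(n)}|\le C_nt^{-n}\phi .$$

*Proof.* The lower bounds come from the points $y$ at distance between $t$ and $2t$ from the endpoint nearest to $x$. The upper bound on $V$ is direct integration. The derivative bounds hold for each $\Pi_y$, hence for $\phi$.

It remains to prove $\phi\le\Psi(h)$, since $h\le t$. Riesz's Poisson kernel of order $s-\alpha\in(0,1)$ has total mass one, which means that
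$$\int_{I^c}\Pi_y(x)h(y)^\alpha dy=\frac{|\sin\pi s|}{\sin\pi(s-\alpha)}\,h(x)^\alpha .$$
If $\theta\ne1/2$, then $\Psi(t)=t^\alpha$ with $s-\alpha\in\{\theta,1-\theta\}$. The factor on the right is $1$, and $\Theta\le\Psi(h)$ gives the claim.

If $\theta=1/2$, differentiation at $\alpha=\nu$ shows that the kernel reproduces $h^\nu\log(1/h)$. The excess $\Psi(h)-h^\nu\log(1/h)=h^\nu(2+\log h)_+$ contributes at most
$$Ch(x)^s\int_{e^{-2}}^\infty v^{-3/2}(2+\log v)\,dv\le Ch(x)^s.$$
Replacing $\Psi(h)$ by $\Theta$ on $3|I|\le d\le4|I|$ saves at least $c\,h(x)^s|I|^{-1/2}$. The saving is the larger of the two when $|I|$ is small. ∎

Integrate Lemma 2, and the symmetric expression $\int_I\Pi_yJ_{y'}=\mathcal E(\Pi_y,\Pi_{y'})$, against $\Theta(y')\,dy'$. This gives
$$2\,\mathcal E(g\phi,g\Pi_y)\ge\int_Ig^2(\phi J_y+\Pi_yV),\qquad\int_I\Pi_yV=\int_I\phi J_y. \tag{4}$$
The formula for $\Pi_y$ and the inequality $h(x)h(y)\le|x-y|^2$ also give
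$$J_y\le Ct^{-2s}\Pi_y,\qquad c\le\frac{\Pi_y(a+t')}{\Pi_y(a+t)}\le C\Big(\frac{t'}t\Big)^s\quad(0<t\le t'\le|I|/2), \tag{5}$$
and likewise at $b$. In particular, $\phi J_y\le C_1\Pi_yV$ for a constant $C_1\ge1$.

### 5.3 Local estimates

Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

**Lemma 4.** *Let $e\in H^s$ vanish on a finite set $Y\subset(-4,4)$. Suppose that $Le=G+\mu$ on $(-4,4)$, where $\mu$ is a measure carried by $Y$, and that*
$$\sup_{(-4,4)}|G|+\int|e(x)|(1+|x|)^{-1-2s}dx\le1.$$
*Then $\|\psi e\|_{H^s}\le C$. If $\#Y\le q$, then also $\|e\|_{C^q[-1,1]}\le C$.*

*Proof.* Take cutoffs $\psi_n$ supported in $(-3,3)$, with $\psi_0=\psi$ and $|\psi_n^{(j)}|\le C_j2^{nj}$, such that $\psi_{n+1}=1$ within distance $c2^{-n}$ of $\operatorname{supp}\psi_n$. Put $a_n=1+\|\psi_ne\|_{H^s}$ and $v=\psi_{n+1}e$.

Since $\psi_n^2e$ vanishes on $Y$, the equation and the kernel bound give $|\mathcal E(v,\psi_n^2e)|\le C^{n+1}$. Since $\|v\|_{H^{-1}}\le C\|v\|_{L^1}\le C$, interpolation gives $\|v\|_{H^{s-1}}\le Ca_{n+1}^{s/(s+1)}$. By (3),
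$$a_n\le C^{n+1}a_{n+1}^{s/(s+1)}.$$
As $\log a_n=O(n)$, iteration yields $a_0\le C$.

Now let $\#Y\le q$, and let $\zeta\in C_c^\infty(-4,4)$ equal $1$ on $[-3,3]$. Expand $\zeta\mu$ in divided differences on $Y$, which have order less than $q$. The coefficients are found by testing $Le-G$ against $\zeta$ times the Newton polynomials, so they are bounded. Hence $|\widehat{\zeta\mu}(u)|\le C(1+|u|)^{q-1}$.

Let $\hat Q=(1-\psi(u))|u|^{-2s}$. Away from $0$, $Q$ is smooth and rapidly decreasing. Write
$$e=Q*(\zeta\mu)+Q*(\zeta G)+Q*((1-\zeta)Le)+\check\psi*e.$$
The first term is bounded in $C^q$ because $s>q$. The second is bounded in $H^{2s}\subset C^q$. On $[-1,1]$, the last two terms and their derivatives are integrals of $e$ against kernels that are $O((1+|y|)^{-1-2s})$. ∎

We also need a Poincaré inequality. If $v\in H^s$ vanishes at $q+1$ points whose convex hull is $[0,1]$, then
$$\|v\|_{H^s(-4,4)}^2\le C\iint_{(-4,4)^2}\frac{|v^{(q)}(x)-v^{(q)}(y)|^2}{|x-y|^{1+2\theta}}\,dx\,dy\le C|v|_s^2. \tag{6}$$
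Indeed, $v^{(q)}$ has mean zero for the B-spline probability density on these points, and this density is bounded by $q$. That controls $v^{(q)}$ in $L^2$. Rolle's theorem then controls the lower derivatives.

Add to $X$ all integers $n$ with $|n|\ge3$, and list the resulting *nodes* in increasing order as $(x_j)_{j\in\mathbb Z}$. Put $d_j=x_{j+q}-x_j$. Let $\rho(x)$ be the distance from $x$ to its $(q+1)$th nearest node. This function is positive, bounded and $1$-Lipschitz. Set $\varepsilon=\|f\|_\Lambda$.

Any $C^q$ function $g$ that agrees with $f$ at the nodes and satisfies
$$|g^{(q-1)}-f^{(q-1)}|\le C\varepsilon\,\omega(\rho),\qquad|g^{(q)}|\le C\varepsilon\,\omega(\rho)/\rho \tag{7}$$
has $\|g\|_\Lambda\le C\varepsilon$. To see this, use the first bound when $|x-y|\ge\rho(x)/2$ and the second otherwise. Rolle's theorem bounds $\sup|g|$.

**Lemma 5.** *There is $\tilde f\in C_c^\infty$ that agrees with $f$ at the nodes and satisfies (7) and*
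$$|L\tilde f|\le C\varepsilon\,\Psi(\rho)\rho^{-2s}. \tag{8}$$
*Moreover, suppose that $a$ is a node and that no node satisfies $\ell<|x_j-a|<R$. Then, for $2\ell\le t\le R/8$,*
$$|L\tilde f(a\pm t)|\le C\varepsilon\left(\omega(\ell)\,t^{q-1-2s}+\Psi(R)R^{-2s}\right). \tag{9}$$

*Proof.* The construction follows de Boor (1975). Let $T_j$ be the polynomial of degree less than $q$ that interpolates $f$ at $x_j,\dots,x_{j+q-1}$. Then
$$T_{j+1}-T_j=b_j\prod_{i=1}^{q-1}(x-x_{j+i}),\qquad|b_j|\le\varepsilon\,\omega(d_j).$$
Let $\vartheta_j$ be a rescaled smooth step from $0$ to $1$ across the middle third of the longest interval between consecutive nodes in $[x_j,x_{j+q}]$. On that middle third, $\rho\asymp d_j$. Put $\tilde f=\sum_j\vartheta_j(T_{j+1}-T_j)$. This finite sum telescopes to $f(x_i)$ at $x_i$, and to $0$ far away.

The derivative $\tilde f^{(q)}$ is supported in the chosen middle thirds, each of which is used at most $q$ times. So $|\tilde f^{(q+n)}|\le C_n\varepsilon\,\omega(\rho)\rho^{-1-n}$ for $n\ge0$. The interval $[x-\rho(x),x+\rho(x)]$ contains a zero of $(\tilde f-f)^{(q-1)}$ and meets a bounded number of chosen middle thirds, each of length $O(\rho(x))$. Integrating $\tilde f^{(q)}$ over them gives (7).

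Let $p$ be the Taylor polynomial of $\tilde f$ of degree $q-1$ at $x$. Then $L\tilde f=L(\tilde f-p)$ and $|\tilde f-p|(y)\le C\varepsilon\Psi(|y-x|)$. The derivative bounds near $x$, at scale $\rho(x)$, and the kernel of $L$ elsewhere give (8).

In the situation of (9), $\tilde f^{(q)}$ vanishes on $\ell<|y-a|<R/4$. So $\tilde f=p$ within $t/2$ of $x=a\pm t$, and $|\tilde f-p|(y)\le C\varepsilon\,\omega(\ell)|y-x|^{q-1}$ for $|y-x|\le R/8$. Integration against the kernel gives (9). ∎

### 5.4 The maximum principle

We now prove Proposition 2. Summing rescaled copies of (6) shows that $|\cdot|_s$ is an equivalent norm on the $H^s$ functions vanishing at the nodes. So there is an $F\in H^s$ minimizing $|F|_s$ subject to $F=f$ at the nodes, and $LF$ is locally a measure carried by the nodes. The function $e=\tilde f-F$ vanishes at the nodes and satisfies
$$\mathcal E(e,v)=\int v\,L\tilde f\quad\text{for all }v\in H^s\text{ vanishing at the nodes.} \tag{10}$$

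The plan is to cut the line at tight clusters of nodes, and to compare averages of $|e|$ with those of the barrier on each piece. Three parameters are chosen in order: a large integer $K$, a small $\eta\le1/2$, and a small $\varepsilon_0\le1$. Constants without subscripts depend on none of them.

**Step 1: cutting the line.** Put $A=4^{K+2}$ and $B_j=[x_j-Ad_j,x_j+Ad_j]$. The $d_j$ take finitely many values. Select a maximal disjoint family of the $B_j$, taking smaller intervals first. Every $B_j$ then meets a selected interval that is no longer than itself.

Let $Z$ be the set of selected centers, and write $r_z=d_j$ when $z=x_j$. Call the components of $\mathbb R\setminus Z$ *gaps*, and the intervals $(z-r_z,z+r_z)$ *cores*. Put $t(x)=\operatorname{dist}(x,Z)$.

Considering the $q+1$ nodes nearest to $x$, we find $z'\in Z$ with $|x-z'|+r_{z'}\le(4A+3)\rho(x)$. Let $z$ be a point of $Z$ nearest to $x$. If $z\ne z'$, then $r_z\le|z-z'|\le2|x-z'|$. In all cases,
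$$\rho(x)\le t(x)+r_z\le C_K\,\rho(x). \tag{11}$$
After a dilation depending only on $K$, all gaps are shorter than $\ell_0$. This changes the norms in $\Lambda$ by bounded factors.

**Step 2: the quantity to be bounded.** Let $\phi$ be the barrier of Lemma 3 on each gap. Put $\kappa=1/(32C_1)$ and
$$N=\{x:\min_j|x-x_j|\le\eta\,t(x)\}\cup\bigcup_{z\in Z}[z-2r_z,z+2r_z],\qquad\tilde\phi=(1-\kappa1_N)\,\phi.$$
Let $M$ be the least constant such that
$$\int_I|e|J_y\le M\int_I\tilde\phi J_y \tag{12}$$
for every gap $I$ and every $y$ outside $I$ and outside the cores. It is finite, because $e$ is bounded and the $r_z$ are bounded below.

We claim that
$$\int_{z-R}^{z+R}|e|\le CMR\,\Psi(R)\qquad(z\in Z,\ R\ge r_z). \tag{13}$$
For a gap contained in $[z,z+R]$, letting $y\to\infty$ in (12) gives $\int_I|e|\le M|I|\Psi(R)$. Suppose that $z+R$ lies in the gap $I=(a,b)$. Then $r_a\le R$, and the separation of the cores provides a point $y\in[a-2R,a-R]$ outside them. So
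$$\int_{I\cap[a,a+R]}|e|\le CMR^{1+2s}\int_0^\infty\frac{\Psi(t)\,dt}{(t+R)^{1+2s}}\le CMR\,\Psi(R).$$
The left half is symmetric, and (13) follows.

Apply Lemma 4 around $x$ at scale $\rho(x)/8$. By (8), (11) and (13),
$$|e^{(n)}|\le C_K(M+\varepsilon)\,\Psi(\rho)\rho^{-n},\qquad0\le n\le q. \tag{14}$$
If $M\le\varepsilon/\varepsilon_0$, then $F=\tilde f-e$ satisfies (7) and Proposition 2 is proved. By homogeneity, it remains to reach a contradiction from $M=1$ and $\varepsilon<\varepsilon_0$.

**Step 3: $e$ is small on $N$.** Fix $z\in Z$. Put $r=r_z$, $R_i=4^ir$ and $\psi_i=\psi((\cdot-z)/R_i)$ for $1\le i\le K$. By (8) and (11), $|L\tilde f|\le C_K\varepsilon\Psi(r)r^{-2s}$ within $4R_K$ of $z$. For $\varepsilon_0$ small, Lemma 4 and (13) give
$$|\psi_ie|_s\le C\Psi(R_i)R_i^{-\nu}\le C\Psi(r)r^{-\nu}.$$
For $i<j$, (10) gives
$$\mathcal E(\psi_ie,\psi_je)=\int\psi_ie\,L\tilde f-\mathcal E(\psi_ie,(1-\psi_j)e).$$
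The last two functions have separated supports. By (13), their pairing is at most $CR_i\Psi(R_i)\Psi(R_j)R_j^{-2s}$. Hence
$$|\mathcal E(\psi_ie,\psi_je)|\le(C4^{i-j}+C_K\varepsilon)\,\Psi(r)^2r^{-2\nu}.$$
So the functions $\psi_ie$ are almost orthogonal. Their average equals $e$ on $[z-4r,z+4r]$. Applying (6) to this average, we get for $\varepsilon_0$ small
$$\|e(z+r\,\cdot)\|_{H^s(-4,4)}\le\tau\,\Psi(r),\qquad\tau=CK^{-1/2}. \tag{15}$$

For $K$ large, this gives $|e|\le\phi/8$ on $r\le|x-z|\le2r$. If $x$ is outside the cores and within $\eta\,t(x)$ of a node, then (11) and (14) give $|e(x)|\le C_K\eta\Psi(t(x))$. Taking $\eta$ small, we obtain
$$|e|\le\phi/8\quad\text{on }N\text{, outside the cores.} \tag{16}$$

**Step 4: the deficit dominates the data.** Fix $I=(a,b)$ and $y$ as in (12). On $I^c$ we have $\tilde\phi\le\Psi(\operatorname{dist}(\cdot,I))\le\Theta$. Define
$$\Delta(x)=\int_{I^c}(\Theta-\tilde\phi)J_x\in[0,V(x)],\qquad D=\int_I\Pi_y\,(\Delta+V1_N).$$
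We estimate terms near $a$, those near $b$ being symmetric. Put
$$W(R)=\Pi_y(a+R)\,\Psi(R)\,R^{1-2s}.$$
Since $[a+r_a,a+2r_a]\subset N$, we have
$$W(r_a)\le CD. \tag{17}$$

Call a scale $R=2^{-n}|I|$, $n\ge1$, *active* if $n=1$ or if some node $x^*$ satisfies $R/2<|x^*-a|\le R$. We claim that
$$\sum_{R\text{ active}}W(R)\le C_\eta D. \tag{18}$$
It is enough to show that $(a+R/4,a+R)$ contributes at least $c_\eta W(R)$ to $D$. In view of (5), this follows in each of three cases.

- If $R=|I|/2$, then $\Theta-\tilde\phi\ge\Psi(2d)-\Psi(d)$ at distances $d\in[|I|,2|I|]$ from $I$. So $\Delta\ge c\Psi(R)R^{-2s}$ on $I$.
- If $x^*>a$, then $N$ contains $[x^*-\eta R/4,x^*]$.
- If $x^*<a$, let $|y'-x^*|\le\eta(a-x^*)/4$ and $d=a-y'$. Either $t(y')\le d/2$ or $y'\in N$. In both cases $\tilde\phi(y')\le(1-c)\Psi(d)$. So $\Delta\ge c\eta\Psi(R)R^{-2s}$ on $(a,a+R)$.

Now let $r_a\le t\le|I|/2$. Among the distances from $a$ to the nodes, let $\ell\ge r_a$ be the largest that does not exceed $t$. Let $R'$ be the next one, or $|I|/2$ if that is smaller. The bound (9) holds with $\ell$ and $R'$: when $t<2\ell$ or $t>R'/8$, it follows from (8) and (11), with $C_K$ in place of $C$. Both $\ell$ and $R'$ are within a factor $2$ of active scales. Therefore
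$$|L\tilde f(a+t)|\le C_K\varepsilon\sum_{R\text{ active}}\omega(R)(R+t)^{q-1-2s}.$$
By (5) and $q<s$, the term of index $R$ has integral at most $CW(R)$ against $\Pi_y(a+t)\,dt$. With (18), this gives
$$\int_{a+r_a}^{b-r_b}\Pi_y\,|L\tilde f|\le C_{K,\eta}\,\varepsilon D. \tag{19}$$

**Step 5: the contradiction.** Let $\chi$ be a cutoff with values in $[0,1]$, supported in $[a+r_a,b-r_b]$ and equal to $1$ on $[a+2r_a,b-2r_b]$, with transitions at scales $r_a$ and $r_b$. Put $g=\chi e/\phi$ and $v=g\Pi_y$. The function $v$ vanishes at the nodes. By (10),
$$\mathcal E(g\phi,g\Pi_y)=\int vL\tilde f-\langle L(e1_{I^c}),v\rangle-\langle Le_a,v\rangle-\langle Le_b,v\rangle,$$
where $e_a$ and $e_b$ are the parts of $(1-\chi)e1_I$ near $a$ and $b$. The support of $v$ avoids the cores, so (12) applies to all the other gaps and gives
$$|\langle L(e1_{I^c}),v\rangle|\le\int|v|\,(V-\Delta).$$

Write $r=r_a$. With cutoffs at scale $r$, split $e_a=e'+e''$, where $e'$ is supported in $[a,a+r/2]$ and $e''\in H^s$. Likewise split $v=v'+v''$, where $v'$ is supported in $[a+r,a+4r]$ and $v''$ beyond $a+3r$. By (15) and Lemma 3,
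$$|\mathcal E(e'',v')|\le|e''|_s|v'|_s\le C\tau^2W(r).$$
The other pairs have separated supports. They contribute at most $\int|v|E_a$, where $E_a(x)=C\tau r\Psi(r)(x-a)^{-1-2s}$.

Set $E=|L\tilde f|+E_a+E_b$ on the support of $\chi$, and $E=0$ elsewhere. For $K$ large and $\varepsilon_0$ small, $E\le V$. By (5), (17) and (19), $\int\Pi_yE\le(C\tau+C_{K,\eta}\varepsilon)D$. Inserting our estimates in (4) gives
$$\int_Ig^2\phi J_y\le\int_I\Pi_y\Big(2|g|(V-\Delta+E)-g^2V\Big)+C\tau^2D.$$

The bracket is at most $(V-\Delta+E)^2/V\le V-\Delta+3E$. On $N$, by (16), it is at most $(V-\Delta+E)/4$. So it is everywhere at most
$$V-\tfrac14(\Delta+V1_N)+3E.$$
Now use $\int\Pi_yV=\int\phi J_y$ and $|g|\le(1+g^2)/2$. Note also that $\int_I(1-\chi)|e|J_y\le C\tau D$, by (5), (15) and (17), because $y$ is outside the cores. We obtain
$$\int_I|e|J_y\le\int_I\phi J_y-\Big(\frac18-C\tau-C_{K,\eta}\,\varepsilon\Big)D.$$

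We may suppose that $K$ and $\varepsilon_0$ were chosen so that $C\tau+C_{K,\eta}\varepsilon_0\le1/32$. Since $\int_I(\phi-\tilde\phi)J_y\le\kappa C_1D=D/32$, we arrive at
$$\int_I|e|J_y\le\int_I\tilde\phi J_y-D/16.$$
Finally, (5) and (17) give $D\ge c\,r_a\Psi(r_a)J_y(a+r_a)\ge c_X\int_I\tilde\phi J_y$, with $c_X>0$ independent of $I$ and $y$. So (12) holds with a constant smaller than $1$. This contradicts $M=1$ and completes the proof. ∎

## 6 Proof of the inclusion $\mathcal G\subset\Lambda$ in Theorem 1

Assumption 1 and Fourier inversion give three facts about $k$.

- The derivatives $k^{(j)}$, $j\le q$, belong to $\Lambda$.
- If $\theta\le1/2$, then $|k^{(2q-1)}(t)|\sim c\,\omega(|t|)$ as $t\to0$.
- The function $k$ is $C^2$ away from $0$, since $S$ is a smooth symbol plus a function with finite second moment.

Let $f\in\mathcal G$ and $a\in\mathbb X$, and fix an interior point $x\ne a$. By Lemma 1, there is $X_0$ such that $P_Xf(x)$ is bounded over all finite $X\supset X_0$ avoiding $a$ and $x$. We claim that
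$$|[Y]f|\le C_{f,a}\,\omega(\operatorname{diam}Y)/\operatorname{diam}Y \tag{20}$$
for all $(q+1)$-point sets $Y$ in a punctured neighborhood of $a$.

Suppose instead that the ratio of the two sides tends to infinity along sets $Y_n\to a$. Expand $F_n=P_{X_0\cup Y_n}f$ in the translates $k(\cdot-z)$, $z\in X_0$, and the divided differences of $z\mapsto k(\cdot-z)$ of orders $0,\dots,q$ on $Y_n$. These functions are bounded in $\Lambda$, and $[Y_n]F_n=[Y_n]f$. So the norm $A_n$ of the coefficient vector tends to infinity. Along a subsequence, $F_n/A_n$ converges uniformly to
$$\Phi=\sum_{z\in X_0}\alpha_zk(\cdot-z)+\sum_{j=0}^q\beta_jk^{(j)}(\cdot-a).$$
The coefficients are not all zero, and $\Phi=0$ on $X_0$.

Let $p\in\{q-1,q\}$ be the largest integer less than $\nu$. Let $k_*$ be the covariance conditional on the values on $X_0$ and on the derivatives of order at most $p$ at $a$. The covariances conditional on $X_0\cup Y_n$ converge pointwise to $k_*$. Indeed, the divided differences of order at most $p$ converge in $\mathcal H$. If $p=q-1$, the last one has norm tending to infinity and bounded pairing with each Schwartz function, so after normalization it tends weakly to $0$.

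For a finite set $B\subset\mathbb X\setminus(X_0\cup\{a,x\})$, the quantity
$$P_{X_0\cup Y_n\cup B}f(x)=F_n(x)+\sum_{y\in B}\lambda^{(n)}_y\big(f(y)-F_n(y)\big)$$
is bounded. The weights $\lambda_y^{(n)}$ converge to the kriging weights $\lambda_y$ of $k_*$. Dividing by $A_n$ gives
$$\Phi(x)=\sum_{y\in B}\lambda_y\Phi(y). \tag{21}$$
In particular $\Phi(x)=0$.

Join two points of $\mathbb X\setminus(X_0\cup\{a\})$ when $k_*(y,y')\ne0$. Then $\Phi$ vanishes on the component of $x$ in this graph. Otherwise, take a shortest path $x=y_0,\dots,y_m$ to a point where $\Phi\ne0$. Its covariance matrix is tridiagonal with nonzero entries next to the diagonal, so the corner entry of the inverse is nonzero. Thus $\lambda_{y_m}\ne0$ for $B=\{y_1,\dots,y_m\}$, contradicting (21).

Since $k_*(y,y)>0$, each interval of $\mathbb X\setminus(X_0\cup\{a\})$ is connected in the graph. The two intervals adjacent to an interior point $z\in X_0$ are joined as well:

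- If $\nu>1$, this follows from $\partial_1\partial_2k_*(z,z)>0$.
- If $\nu\le1$, take $y$ just to the left of $z$. Near $z$, $k_*(y,\cdot)$ is a $C^2$ function plus a nonzero multiple of $k(\cdot-z)$. Since $|k'(t)/t|\to\infty$, it cannot vanish on a right neighborhood of $z$.

Therefore $\Phi$ vanishes on a one-sided neighborhood of $a$.

If $p=q-1$, this forces $\beta_q=0$. Indeed, all other terms of $\Phi$ lie in $H^s$, so their derivatives of order $q-1$ have increments $o(\omega)$. In every case, $\Phi$ is now a combination of the representers of the conditioning functionals, and these functionals annihilate it. So $\Phi=0$, contradicting their linear independence. This proves (20).

By Merrien's theorem, $f$ agrees on a punctured neighborhood of $a$ with some $g\in\Lambda(\mathbb X)\subset\mathcal G$. A design in that neighborhood converging to $a$ shows that $f(a)=g(a)$. Since $a$ was arbitrary, $f\in\Lambda(\mathbb X)$ by compactness. ∎

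## 7 Proof of Theorem 2

Rescale so that $k(x)=e^{-x^2/2}$ and $\mathbb X=[0,\ell]$. The elements of $\mathcal H$ are analytic, so $\sigma^2(x;X_n)\to0$ for every $x$ and every infinite design. Put $g=e^{x^2/2}f$. Condition (1) is preserved under multiplication by entire functions, so it holds for $f$ if and only if it holds for $g$. The function $Q_ng=e^{x^2/2}P_{X_n}f$ interpolates $g$ from the span of $e^{x_1x},\dots,e^{x_nx}$. We compare it with polynomial interpolation.

**A Newton series.** Write $\pi_j(x)=\prod_{i\le j}(x-x_i)$. Like Yarotsky (2013), we use the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980). It states that $\det(e^{t_iy_l})$ is a positive constant times the Vandermonde determinants of $t$ and $y$ times
$$\int\exp\Big(\sum_ly_lH_{ll}\Big)dU,\qquad H=U\operatorname{diag}(t)\,U^*,$$
where $dU$ is Haar measure on the unitary group.

Take $t=(x_1,\dots,x_{j+1})$ and $y=(x_1,\dots,x_j,x)$. We find that the span of the first $j+1$ exponentials contains $\pi_j\zeta_j$, where
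$$\zeta_j(x)=\mathsf E\,e^{x\tau_j},\qquad\tau_j=H_{j+1,j+1}\in[0,\ell].$$
The expectation refers to the probability density proportional to $\exp(\sum_{l\le j}x_lH_{ll})$. Since $\zeta_j\ge1$ on $\mathbb X$, there are coefficients $\gamma_j$, independent of $n$, such that
$$Q_ng=\sum_{j<n}\gamma_j\pi_j\zeta_j.$$

Let $m_j$ be the mean of $x_1,\dots,x_{j+1}$. We claim that
$$\mathsf E(\tau_j-m_j)^2\le6\ell^2e^{\ell^2}/(j+1). \tag{22}$$
Conjugate $H$ by a Haar unitary acting on the coordinates $l$ and $j+1$. The density changes by a factor at most $e^{\ell^2}$. The mean of the new $|H_{l,j+1}|^2$ is one sixth of the squared eigenvalue gap of the $2\times2$ block, hence at least $(H_{ll}-\tau_j)^2/6$. Thus
$$\mathsf E(H_{ll}-\tau_j)^2\le6e^{\ell^2}\,\mathsf E|H_{l,j+1}|^2.$$
Sum over $l$, and use $\sum_l|H_{l,j+1}|^2\le\ell^2$ and $\operatorname{tr}H=(j+1)m_j$. Jensen's inequality gives (22).

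Let $w(x)=e^{-mx}$ with $m\in[0,\ell]$. For $n'\in\{n,n+1\}$ and $y\in\mathbb X\setminus X_n$, we have
$$[x_1,\dots,x_n,y](wQ_{n'}g)=\sum_{j<n'}\gamma_j\,[x_{j+1},\dots,x_n,y](w\zeta_j). \tag{23}$$
The divided difference in the term of index $j$ is at most $e^{\ell^2}\ell^{n-j}/(n-j)!$ in absolute value. For a fixed $x$, put $b_j=|\gamma_j\pi_j(x)|$, and note that $|\pi_n(x)|\le\ell^{n-j}|\pi_j(x)|$.

**Necessity.** If $f\in\mathcal G$, then $b_j\to0$. Taking $w=1$, $n'=n+1$ and $y=x_{n+1}$ in (23), we get
$$\pi_n(x)\,[x_1,\dots,x_{n+1}]g\to0 \tag{24}$$
for every design and every $x$.

Fix $a\in[0,\ell)$. Apply Lemma 1 to $X\mapsto[X]g\,\prod_{y\in X}(\ell-y)$, with $x=\ell$ and $E=\{a,\ell\}$. The function $g_0(y)=[X_0\cup\{y\}]g$ then satisfies
$$|[Y]g_0|\le C_{f,a}\prod_{y\in Y}(\ell-y)^{-1}$$
for all finite nonempty $Y$ in a punctured neighborhood of $a$. So $g_0$ extends smoothly to $a$, with $|g_0^{(n)}(y)|\le C_{f,a}\,n!\,(\ell-y)^{-n-1}$. By Newton's formula, $g$ agrees there with an analytic function $\bar g$, whose Taylor coefficients at $a$ are $O((\ell-a)^{-n})$.

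If $g(a)\ne\bar g(a)$, take a design in this neighborhood with $x_1=a$ and $x_n\to a$. Its divided differences grow faster than any exponential, contradicting (24). The symmetric argument treats $a=\ell$. So $g$ is analytic on $\mathbb X$, and its Taylor coefficients at $0$ satisfy $|c_n|\le C_f\ell^{-n}$.

Now take a design with $\sum x_j\le\eta\ell$, where $\eta<1/2$. Then $\pi_n(\ell)\ge\ell^n/2$, and the Taylor series gives
$$\big|[x_1,\dots,x_{n+1}]g-c_n\big|\le C_f\,\ell^{-n}\Big(\prod_j(1-x_j/\ell)^{-1}-1\Big)\le2C_f\,\eta\,\ell^{-n}.$$
Since $\eta$ is arbitrary, (24) yields $c_n\ell^n\to0$. The other endpoint is symmetric, so (1) holds.

**Sufficiency.** Let $g$ be analytic and satisfy (1), and let $x$ not be a design point. We first show that
$$\pi_n(x)\,[x_1,\dots,x_n,y](e^{-m\,\cdot}g)\to0,\quad\text{uniformly in }y,m\in[0,\ell]. \tag{25}$$

The function $g$ is holomorphic in the union $\Omega$ of the open discs of radius $\ell$ centered at $0$ and $\ell$. If $0<x<\ell$, the closed discs with center $t\in\mathbb X$ and radius $|x-t|$ all lie in one compact subset of $\Omega$. Hermite's contour formula then gives geometric convergence, as in the classical theory (Krylov, 1962).

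By symmetry, it remains to treat $x=\ell$. Let $\Sigma=\{|z|\le\ell,\ |\arg z|\le\pi/4\}$, a compact convex subset of $\Omega$, and set
$$\|G\|_*=\sup_n\frac{\ell^n|G^{(n)}(0)|}{n!}+\sup_\Sigma|G'|.$$
If $G$ is holomorphic near $\{|z|\le\ell\}$, then
$$\pi_n(\ell)[x_1,\dots,x_n,y]G=\frac1{2\pi i}\oint_{|z|=\ell}\frac{G(z)-G(y)}{z-y}\Big(\frac\ell z\Big)^nB(z)\,dz,\qquad B(z)=\prod_{j\le n}\frac{(\ell-x_j)\,z}{\ell\,(z-x_j)}.$$
On the circle, $|B|\le1$. Where $|\arg z|\ge\pi/6$, we also have $|B|\le\exp(-c\sum_{j\le n}x_j)$ and $|B'/B|\le C\sum_{j\le n}x_j$, so $B'$ is bounded there.

Split the integral with a smooth partition of unity. The part in $|\arg z|\le\pi/4$ is at most $C\sup_\Sigma|G'|$. In the part in $|\arg z|\ge\pi/6$, the cutoff times $B(z)/(z-y)$ is bounded in $C^1$, so its Fourier coefficients have bounded $\ell^1$ norm. Those of $G-G(y)$ are at most $C\|G\|_*$. The whole expression is therefore at most $C\|G\|_*$, uniformly in $n$ and $y$.

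For each such $G$ the expression tends to $0$ uniformly in $y$, as one sees by enlarging the circle. By (1), $G=e^{-m\,\cdot}g$ is the limit in $\|\cdot\|_*$ of its dilates $G(r\,\cdot)$ as $r\uparrow1$. It also depends continuously on $m$ in this norm. This proves (25).

Now take $m=m_n$, $n'=n+1$ and $y=x_{n+1}$ in (23). For fixed $n-j$, we have $m_n-m_j\to0$, so (22) shows that $w\zeta_j\to1$ uniformly on $\mathbb X$, with all derivatives. Multiply (23) by $\pi_n(x)$, and use (25) and dominated convergence. This gives
$$b_n\le o(1)\Big(1+\max_{j\le n}b_j\Big).$$
Hence $(b_n)$ is bounded, and therefore tends to $0$. Finally,
$$g(x)-Q_ng(x)=\pi_n(x)\,[x_1,\dots,x_n,x](g-Q_ng).$$
This tends to $0$ by (25) and by (23) with $w=1$ and $n'=n$. ∎
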